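# Parameter-Free Sign Descent via a Single Potential: A Short Proof for ALIAS with Exact Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

ALIAS (Medyakov et al., 2026) is a version of Sign-SGD that computes its stepsize from the observed gradients. We give a short proof of its main convergence theorem, which concerns exact gradients and convex, $\ell_\infty$-smooth objectives with a finite minimum. One inequality for a sign step and one decreasing potential handle both stepsize options at once. The resulting bound is explicit and holds for any first step, which the original algorithm leaves undefined. It gives the published $\widetilde{\mathcal O}(\varepsilon^{-2})$ complexities when that step is not too long and, for Option II, when the supplied lower bound estimates the initial gap up to a constant factor. Neither proviso can simply be dropped. We also show by a four-dimensional example that the worst-case complexity must contain a logarithmic factor.

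## 1 Introduction

Sign-SGD (Bernstein et al., 2018) is attractive for large models because it keeps no optimizer state and sends one bit per coordinate. With exact gradients, it minimizes $f:\mathbb R^n\to\mathbb R$ by the iteration

$$x^{t+1}=x^t-\gamma^t\,\mathrm{sign}(\nabla f(x^t)).$$

The standard choice for $T$ iterations is $\gamma^t=\sqrt{\Delta^*/(L_\infty T)}$, where $\Delta^*=f(x^0)-f(x^*)$ and $L_\infty$ is the smoothness constant. Both quantities are usually unknown.

Medyakov et al. (2026) replace them with online estimates and prove that the resulting method, ALIAS, still finds near-stationary points of smooth convex functions. We show that this guarantee follows from the decrease of one explicit function of the iterate and the accumulated curvature.

## 2 Brief Literature Review and Contributions

### 2.1 Related work

• **Sign-SGD.** Bernstein et al. (2018) bound the average $\ell_1$-norm of the gradient, and Balles et al. (2020) identify $\ell_\infty$-smoothness as the natural assumption. Without smoothness, sign methods can fail on convex problems (Karimireddy et al., 2019; Parshakova et al., 2026). Our lower bound is in the spirit of those examples. It uses a smoothed maximum of linear functions, a standard device (Guzmán and Nemirovski, 2015).

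• **Parameter-free approaches.** Ratios of gradient differences to step lengths serve as local smoothness estimates in Malitsky and Mishchenko (2020) and Mishkin et al. (2024). Increasing lower estimates of an unknown problem scale appear in Defazio and Mishchenko (2023). ALIAS combines these two ideas.

• **The existing analysis.** The only earlier proof we know is the original one. The bound $d^t\le\Delta^*$ and the use of convexity to obtain a descent inequality with local ratios are due to its authors, and we derive both again. Their proof proceeds through auxiliary lemmas. As we recall its appendix, which we have not re-checked, it then splits the error sum at a trajectory-dependent index, estimates the two parts by different arguments, and concludes separately for each option.

*The full paper states the theorem with $\widetilde{\mathcal O}$, whereas the conference poster prints $\mathcal O$.* We prove the former and show that the latter is false as a worst-case bound.

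• **Delayed sums.** Our inequality (4) is a one-step form of Lemma 14 of Gaillard et al. (2014) for the function $1/u$. The same telescoping calculation appears in Mazumder et al. (2026, Lemma 12). We claim no novelty for it. We use it to absorb the error of each ALIAS step into a potential.

### 2.2 Contributions

• **A short proof.** Under the original assumptions, we prove an explicit exact-gradient bound for both options together (Theorem 3.4). The proof uses no auxiliary lemmas, no splitting of the error sum and no integral comparison.

• **The published rates.** With the two provisos stated in the abstract, this bound gives the main theorem of Medyakov et al. (Corollary 3.5). It also covers their variant with known $L_\infty$ (Remark 3.6).

• **Necessity of a logarithm.** With all problem constants between $1$ and $4$, ALIAS can need $\Omega(\varepsilon^{-2}\log(1/\varepsilon))$ iterations (Proposition 3.7). The convergence proof does not use this result.

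## 3 Algorithm and Convergence Analysis

• **Notation.** We write $g^t=\nabla f(x^t)$ and $s^t=\mathrm{sign}(g^t)$, with $\mathrm{sign}(0)=0$. The method has *$\varepsilon$-accuracy* at time $T$ if $\frac1T\sum_{t=0}^{T-1}\|g^t\|_1\le\varepsilon$.

• **Assumptions.** Gradients are exact throughout, and $f$ satisfies the following.

**Assumption 3.1.** $\|\nabla f(x)-\nabla f(y)\|_1\le L_\infty\|x-y\|_\infty$ for all $x,y$.

**Assumption 3.2.** $f$ is convex.

**Assumption 3.3.** $f$ has a finite minimum $f(x^*)$.

### 3.1 Exact gradients setting

> **Algorithm 1: ALIAS** (Medyakov et al., 2026)
>
> **Input:** $x^0$; first step $\gamma^0>0$; initial accumulator $\eta^0$; either $d^0\in(0,\Delta^*]$ (Option I) or $\widetilde f\le f(x^*)$ (Option II).
>
> **For** $t=0,1,\dots$
>
> 1. $x^{t+1}=x^t-\gamma^ts^t$
> 2. $L_\infty^t=\|g^{t+1}-g^t\|_1/\|x^{t+1}-x^t\|_\infty$ and $\eta^{t+1}=\eta^t+L_\infty^t$
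> 3. Option I: $\widetilde d^{\,t+1}=\sum_{i=0}^{t}\gamma^i\langle g^{i+1},s^i\rangle$ and $D^{t+1}=d^{t+1}=\max\{d^t,\widetilde d^{\,t+1}\}$
> 4. Option II: $D^{t+1}=f(x^0)-\widetilde f$
> 5. $\gamma^{t+1}=\sqrt{D^{t+1}/\eta^{t+1}}$

If $g^t=0$, we put $L_\infty^t=0$. In every case,

$$\|g^{t+1}-g^t\|_1=\gamma^tL_\infty^t,\qquad 0\le L_\infty^t\le L_\infty .$$

The source does not determine the first step. Its listing computes $\eta^0$ from an unspecified point $x^{-1}$, and its closed formula makes $\eta^0$ an empty sum. To cover both readings, we allow any $\eta^0\in[0,L_\infty]$ and any $\gamma^0>0$.

The two options enter the analysis only through the numbers

$$(a,b)=(d^0,\Delta^*)\ \text{ for Option I},\qquad a=b=f(x^0)-\widetilde f\ \text{ for Option II}.$$

In both cases $a\le b$ and $\Delta^*\le b$.

**Theorem 3.4.** *Let Assumptions 3.1–3.3 hold, and let $a>0$ and $\eta^1>0$. Put $\kappa=L_\infty/\eta^1$ and $\rho=(\gamma^0)^2L_\infty^0/b$. Then, for either option and every $T\ge1$,*

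$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(x^t)\|_1\le b\sqrt{\frac{L_\infty}{aT}}\,\Big(3+\rho+\kappa+\ln(1+\kappa T)\Big).\tag{1}$$

**Corollary 3.5** (the main theorem of Medyakov et al.). *Suppose also that $L_\infty^0>0$ and $\gamma^0\le\sqrt{bL_\infty}/L_\infty^0$. Put $K=L_\infty/L_\infty^0$ and $A=b\sqrt{L_\infty/a}\,/\varepsilon$. Then Algorithm 1 has $\varepsilon$-accuracy at every time*

$$T\ge16A^2\big(3K+\ln(1+4A)\big)^2.\tag{2}$$

*The complexities of Options I and II are therefore, respectively,*

$$\widetilde{\mathcal O}\left(\frac{(\Delta^*)^2(L_\infty)^3}{d^0(L_\infty^0)^2\varepsilon^2}\right)\qquad\text{and}\qquad\widetilde{\mathcal O}\left(\frac{(f(x^0)-\widetilde f)\,(L_\infty)^3}{(L_\infty^0)^2\varepsilon^2}\right).$$

*In the second, $f(x^0)-\widetilde f$ can be replaced by $\Delta^*$ whenever it is $\mathcal O(\Delta^*)$, in particular when $\widetilde f=f(x^*)$.*

**Remark 3.6.** The condition on $\gamma^0$ holds for every $\gamma^0\le\sqrt{b/L_\infty}$. It also holds for the listing's rule $\gamma^0=\sqrt{a/\eta^0}$ when $\eta^0\ge L_\infty^0$.

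Under that rule with arbitrary $\eta^0\in(0,L_\infty]$, estimate (2) holds with $K=L_\infty/\eta^0$ and no further condition. Taking $\eta^0=L_\infty$ gives $K=1$, which is the source's result for known $L_\infty$.

**Discussion of the results.** The proof, given in Appendix A, shows that from $t=1$ onward the potential

$$V^t=f(x^t)-b\ln\eta^t+\frac{bL_\infty}{\eta^t}$$

drops by at least $\gamma^t\|g^t\|_1$ per iteration. The logarithm pays for the observed curvature. The last term pays for observing it one step late.

No iteration bound can ignore $\gamma^0$ or $\widetilde f$. Take $f(x)=x^2/2$, $x^0=1$ and $\eta^0=0$, so that $L_\infty=L_\infty^0=1$ and $\Delta^*=1/2$. Then $|g^0|+|g^1|\ge\gamma^0$. If $\gamma^0=1/2$, Option II gives $g^1=1/2$ and $|g^1|+|g^2|\ge(f(x^0)-\widetilde f)^{1/2}$. The time to reach accuracy $1/4$ is thus unbounded as $\gamma^0\to\infty$, and also as $\widetilde f\to-\infty$. Some restriction on each is implicit in the original statement.

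### 3.2 Necessity of the logarithmic factor

**Proposition 3.7.** *Let $0<\varepsilon\le1/100$, $\gamma^0=1$ and $\eta^0\in[0,1]$. For each option, there are a function $f$ on $\mathbb R^4$ satisfying Assumptions 3.1–3.3 with $L_\infty=4$ and a starting point such that $L_\infty^0=1+8\varepsilon$ and*

$$\|\nabla f(x^t)\|_1\ge\varepsilon\qquad\text{for all }\ t\le\frac{1}{108\,\varepsilon^2}\ln\frac1{10\varepsilon}.$$

*For Option I, $d^0=1$ and $\Delta^*=2$. For Option II, $\widetilde f=f(x^*)$ and $\Delta^*=1$.*

**Discussion of the results.** These instances satisfy the hypotheses of Corollary 3.5. Hence $\widetilde{\mathcal O}$ cannot be replaced there by $\mathcal O$ with a universal constant, even if only the best iterate is counted. As usual in a worst-case bound, the function depends on $\varepsilon$. In the construction (Appendix B), sign steps climb a valley by a logarithmic amount and are then too short to come down quickly.

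## 4 Conclusion

The exact-gradient guarantee for ALIAS on smooth convex problems follows from one potential. A logarithmic factor in the complexity is unavoidable. Our upper bound contains its square and our lower bound its first power, and we leave this gap open. We make no claims about the stochastic or distributed variants.

## References

- L. Balles, F. Pedregosa, N. Le Roux. The geometry of sign gradient descent. arXiv:2002.08056, 2020.
- J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.
- A. Defazio, K. Mishchenko. Learning-rate-free learning by D-Adaptation. ICML, 2023.
- P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. COLT, 2014.
- C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.
- S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
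- Y. Malitsky, K. Mishchenko. Adaptive gradient descent without descent. ICML, 2020.
- A. Mazumder, A. Mohd, H. Rawat, A. Roy, M. Baranwal, P. Rathore. Why clipping matters in AdaGrad? Toward a high-probability theory under generalized smoothness. arXiv:2609.30276, 2026.
- D. Medyakov, S. Stanko, G. Molodtsov, P. Zmushko, G. Evseev, E. Petrov, A. Beznosikov. Sign-SGD via parameter-free optimization. ICLR, 2026 (paper and poster). arXiv:2506.03725.
- A. Mishkin, A. Khaled, Y. Wang, A. Defazio, R. M. Gower. Directional smoothness and gradient methods: Convergence and adaptivity. NeurIPS, 2024.
- J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 1965.
- T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.

## Appendix A: Proofs for the Exact Gradients Setting

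**Proof of Theorem 3.4.** For any step $x^+=x-\gamma s$ with $s=\mathrm{sign}(\nabla f(x))$ and $\gamma>0$, Hölder's inequality (left) and convexity (right) give

$$\gamma\|\nabla f(x)\|_1-\gamma\|\nabla f(x^+)-\nabla f(x)\|_1\le\gamma\langle\nabla f(x^+),s\rangle\le f(x)-f(x^+).\tag{3}$$

Along the iterates, the middle terms sum to $\widetilde d^{\,t}$, so $\widetilde d^{\,t}\le\Delta^*$. Thus $a\le D^t\le b$ for either option. Since $\eta^t\le(t+1)L_\infty$, we have $\gamma^t\ge\bar\gamma:=\sqrt{a/(L_\infty T)}$ for $1\le t<T$.

Let $\varphi(\eta)=\ln\eta-L_\infty/\eta$, so that $V^t=f(x^t)-b\varphi(\eta^t)$. From $\ln u\ge1-1/u$ and $\eta^{t+1}\le\eta^t+L_\infty$,

$$\varphi(\eta^{t+1})-\varphi(\eta^t)\ge\frac{L_\infty^t}{\eta^{t+1}}+\frac{L_\infty L_\infty^t}{\eta^t\eta^{t+1}}=\frac{L_\infty^t}{\eta^t}\cdot\frac{\eta^t+L_\infty}{\eta^{t+1}}\ge\frac{L_\infty^t}{\eta^t}.\tag{4}$$

At step $t\ge1$, the subtracted term in (3) is $(\gamma^t)^2L_\infty^t\le bL_\infty^t/\eta^t$. Hence (3) and (4) give $\gamma^t\|g^t\|_1\le V^t-V^{t+1}$. Summing, and using $\eta^T/\eta^1\le1+\kappa T$,

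$$\bar\gamma\sum_{t=1}^{T-1}\|g^t\|_1\le V^1-V^T\le f(x^1)-f(x^*)+b\big(\kappa+\ln(1+\kappa T)\big).$$

Finally, apply (3) at $x^0$, once with $\gamma=\gamma^0$ and once with $\gamma=\bar\gamma$:

$$f(x^1)-f(x^*)\le\Delta^*+\rho b\le(1+\rho)b,\qquad\bar\gamma\|g^0\|_1\le\Delta^*+L_\infty\bar\gamma^2\le2b.$$

Adding these bounds and dividing by $\bar\gamma T$ gives (1). ∎

**Proof of Corollary 3.5 and Remark 3.6.** In each stated case, $K\ge\max\{1,\rho,\kappa\}$. The bracket in (1) is then at most $6K+\ln T$. Moreover,

$$\ln T=2\ln\frac{\sqrt T}{4A}+2\ln(4A)\le\frac{\sqrt T}{2A}+2\ln(1+4A).$$

The right side of (1) is therefore at most $\varepsilon\big(\tfrac12+2A(3K+\ln(1+4A))/\sqrt T\big)$, which is at most $\varepsilon$ under (2). ∎

## Appendix B: Proof of the Lower Bound

**Proof of Proposition 3.7.**

**The objective.** Write $x=(y,z)\in\mathbb R^3\times\mathbb R$, index the coordinates of $y$ modulo $3$, and let $\sigma(y)=y_0+y_1+y_2$. Put

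$$v_j=\varepsilon(4e_j-\mathbf 1),\qquad\Sigma=\mathrm{conv}\{v_0,v_1,v_2\},\qquad C=\mathrm{conv}(\Sigma\cup\{0\}),$$

$$F(y)=\max_{v\in C}\Big\{\langle v,y\rangle-\tfrac12\|v\|_2^2\Big\},\qquad f(y,z)=F(y)+\tfrac12\max\{z,0\}^2.$$

For a compact convex set $C$, this function $F$ is convex and differentiable, and $\nabla F$ is the Euclidean projection onto $C$ (Moreau, 1965). So $\nabla f$ is $1$-Lipschitz in $\ell_2$, and Assumption 3.1 holds with $L_\infty=4$. Also $f\ge0=f(0)$. We need two facts.

(i) *If $\sigma(y)\ge\varepsilon$, then $\nabla F(y)\in\Sigma$, and hence $\|\nabla F(y)\|_1\ge\varepsilon$.*

Note that $\sigma=\varepsilon$ on $\Sigma$. Write $p=\nabla F(y)=\theta w$ with $w\in\Sigma$ and $\theta\in[0,1]$. The centroid of $\Sigma$ is $\frac\varepsilon3\mathbf 1$, so $u=p+(1-\theta)\frac\varepsilon3\mathbf 1$ lies in $C$. If $\theta<1$, the projection inequality $\langle y-p,u-p\rangle\le0$ gives $\sigma(y)\le\theta\varepsilon<\varepsilon$, a contradiction.

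(ii) *If also $y_j-y_i\ge4\varepsilon$ for both $i\ne j$, then $\nabla F(y)=v_j$.*

By (i), $\nabla F(y)$ is the projection of $y$ onto $\Sigma$. That projection is $v_j$, because $\langle y-v_j,v_i-v_j\rangle=4\varepsilon(y_i-y_j+4\varepsilon)\le0$.

**The starting point.** Define

$$h_0=1,\qquad h_1=(\eta^0+1+8\varepsilon)^{-1/2},\qquad h_{t+1}=\frac{h_t}{\sqrt{1+8\varepsilon h_t}}\quad(t\ge1).$$

This sequence decreases to $0$. Its decrements are nonincreasing, because $\psi(h)=h\big(1-(1+8\varepsilon h)^{-1/2}\big)$ is increasing, $h_t-h_{t+1}=\psi(h_t)$ for $t\ge1$, and $h_0-h_1\ge\psi(h_0)$. Consequently, the numbers $q_t=2\sum_{k\ge0}(h_{t+3k}-h_{t+3k+1})$ satisfy

$$q_t\ge q_{t+1}\ge0,\qquad q_t+q_{t+1}+q_{t+2}=2h_t,\qquad q_t\ge\tfrac23h_t.$$

Take $z^0=1$, and require $y^0_0-y^0_1=q_0$ and $y^0_1-y^0_2=q_1$. This fixes $y^0$ up to a multiple of $\mathbf 1$.

When $\sigma(y^0)=\varepsilon$, we have $\|y^0\|_\infty\le3$ and $F(y^0)\le15\varepsilon<1/2$. As $\sigma(y^0)\to\infty$, we have $F(y^0)\to\infty$. By continuity, we can choose $\sigma(y^0)\ge\varepsilon$ so that $\Delta^*=F(y^0)+1/2$ equals $2$ for Option I and $1$ for Option II. The first step sends $z$ to $0$, where it stays.

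**The ascent.** Let $N$ be the first index with $h_N<6\varepsilon$. Since $h_1\ge0.6$, we have $N\ge2$. We show by induction that, for $t\le N$,

$$y^t_t-y^t_{t+1}=q_t,\qquad y^t_{t+1}-y^t_{t+2}=q_{t+1},\qquad\sigma(y^t)=\sigma(y^0)+\sum_{i<t}h_i,\tag{5}$$

and that, for $t<N$, $\nabla F(y^t)=v_t$ and $\gamma^t=h_t$.

Suppose (5) holds at some $t<N$ and all claims hold at earlier times. Then $q_t\ge4\varepsilon$, so (ii) gives $\nabla F(y^t)=v_t$.

For $t=0$, we have $\gamma^0=h_0$ by assumption. For $t\ge1$, every term of $\widetilde d^{\,t}$ is negative, since $\langle v_{i+1},\mathrm{sign}(v_i)\rangle=-3\varepsilon$. Hence $D^t=1$ for either option. The difference $\|g^t-g^{t-1}\|_1$ equals $1+8\varepsilon$ for $t=1$ and $8\varepsilon$ for $t\ge2$. This gives $L_\infty^0=1+8\varepsilon$ and $\eta^t=h_t^{-2}$, so $\gamma^t=h_t$.

The step lowers coordinate $t$ by $h_t$ and raises the other two by $h_t$. Thus $\sigma$ grows by $h_t$, the gap $y_{t+1}-y_{t+2}$ is unchanged, and $y_{t+2}-y_t$ becomes $2h_t-q_t-q_{t+1}=q_{t+2}$. This is (5) at time $t+1$.

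For $t\ge1$, the recursion gives $\ln(h_t/h_{t+1})\le4\varepsilon h_t$. Therefore

$$\sigma(y^N)-\sigma(y^0)\ge\frac1{4\varepsilon}\ln\frac{h_1}{h_N}\ge\frac1{4\varepsilon}\ln\frac1{10\varepsilon}.$$

**The return.** For $t\ge N$, the bounds $D^t\le b\le2$ and $\eta^t\ge\eta^{N-1}$ give

$$\gamma^t\le\sqrt2\,h_{N-1}\le\sqrt2\cdot6\varepsilon\sqrt{1+8\varepsilon}\le9\varepsilon.$$

Each later step thus lowers $\sigma$ by at most $27\varepsilon$. It follows that $\sigma(y^t)\ge\sigma(y^0)\ge\varepsilon$ for all $t\le N+\frac1{108\varepsilon^2}\ln\frac1{10\varepsilon}$. By (i), $\|\nabla f(x^t)\|_1\ge\varepsilon$ at all these times. ∎
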